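\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[noadjust]{cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ph}{\phi_{\mathrm{MMSE}}}
\newcommand{\ps}{\psi_\sigma}
\DeclareMathOperator{\prox}{prox}

\title{Convergence Rates for Plug-and-Play Methods With MMSE Denoisers From Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pritchard and Parhi proved that plug-and-play proximal gradient descent with a minimum-mean-squared-error (MMSE) denoiser converges at the rate $\mathcal{O}(1/\sqrt{K})$, after identifying the implicit regularizer as an upper Moreau envelope. We give a short proof of both results, under the same hypotheses, starting from the definition of the denoiser. One application of Jensen's inequality shows at once that the denoiser is injective and that the regularizer is the envelope. Descent of the objective and the formula for its gradient follow in a few lines each. The argument takes no second derivatives and needs no proximal calculus, convex duality, weak convexity, or inverse function theorem.
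\end{abstract}

\section{Introduction}
A \emph{linear inverse problem} asks for a signal $\overline{x}\in\R^n$ given noisy measurements $y$ of $A\overline{x}$, where the matrix $A$ is known. A common approach is to minimize
\begin{equation}
F(x)=f(x)+g(x),
\end{equation}
in which $f$ measures the misfit to the data, for instance $f(x)=\frac12\|Ax-y\|^2$, and the regularizer $g$ penalizes implausible signals.

\subsection{Proximal Gradient Descent}
Let $\prox_g(z)$ denote the set of minimizers of $g+\frac12\|\cdot-z\|^2$. With unit step size, proximal gradient descent (PGD) chooses $x_{k+1}\in\prox_g(x_k-\nabla f(x_k))$. Its classical analysis shows that each step lowers $F$ by a multiple of $\|x_{k+1}-x_k\|^2$ and then sums over $k$.

\subsection{Plug-and-Play Methods}
Plug-and-play (PnP) methods~\cite{venkat} call a denoiser where PGD would call $\prox_g$. No regularizer is then given in advance. To obtain a rate, one has to find a regularizer, show that the iteration decreases the resulting objective, and compute the gradient of that objective. For the MMSE denoiser, nearly all the work in existing proofs lies in these steps, and they are the ones we shorten.

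\begin{table*}[t]
\centering
\caption{Ingredients of convergence proofs for PnP-PGD with an MMSE denoiser, including those of the results they cite. Here $p_Z$ is the density of the noisy signal.}
\label{tab:proofs}
\begin{tabular}{p{0.19\textwidth}p{0.41\textwidth}p{0.2\textwidth}p{0.09\textwidth}}
\toprule
\textbf{Work} & \textbf{From the denoiser to descent} & \textbf{Differentiability of the regularizer} & \textbf{Hessian of $p_Z$ used} \\
\midrule
Xu et al.~\cite{xu2020} & Positive definite Jacobian, injectivity, proximal form by differentiation along lines & Smooth inverse, from~\cite{grib2011} & Yes \\
Pritchard and Parhi~\cite{pp2025} & Proximal form from~\cite{grib2011,grib2013}, Moreau gradient identity, double envelope, weak convexity, \cite[Theorem~1]{hurault2023} & Smooth inverse, from~\cite{grib2011,grib2013} & Yes \\
Convex potential route, combining~\cite{hurault2026,liu,pp2026} & Jacobian as a covariance, convexity of a potential, proximal form by conjugation & Inverse function theorem & Yes \\
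\textbf{This paper} & Jensen's inequality & Maximum over a closed ball & No \\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Related Works}
Gribonval~\cite{grib2011} discovered that the Gaussian MMSE denoiser is the proximal map of a regularizer $\ph$; see also~\cite{grib2013}. Xu et al.~\cite{xu2020} deduced that $\nabla F(x_k)\to0$ along PnP-PGD. They state no rate, although one can be read off from the estimates in their appendix. Pritchard and Parhi expressed $\ph$ as an upper Moreau envelope~\cite[Theorem~III.2]{pp2025}, inferred that it is weakly convex, and applied the analysis of Hurault et al.~\cite{hurault2023} to obtain their main convergence result~\cite[Theorem~III.4 and Corollary~III.5]{pp2025}. These are the statements we reprove. An explicit rate also appears in~\cite{xu2026}, under the further assumption that the denoising residual is a contraction.

The shortest earlier route that we know combines several sources. The Jacobian of the denoiser is a positive multiple of the posterior covariance, so the denoiser is the gradient of a convex potential and hence a proximal map~\cite{grib2020},~\cite[Appendix~A.2]{hurault2026}. Convex conjugation identifies the regularizer, and the classical descent estimate applies without weak convexity~\cite[Section~2]{pp2026}. The inverse function theorem then makes the regularizer differentiable on an open domain~\cite[Appendix~A]{liu}. The proximal form can also be expressed through the Gibbs variational principle~\cite[Proposition~2.2]{liang}. Table~\ref{tab:proofs} compares the routes.

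Our tools are classical. Inequality~\eqref{eq:jensen} is the lower bound behind the EM algorithm~\cite{dempster}, in the form that explains Gaussian mean shift~\cite{carreira}. It is equivalent to the strict tangent inequality for the convex potential above. Lemma~\ref{lem:gradient} is an envelope argument in the manner of Danskin~\cite{danskin}, together with the comparison on a sphere familiar from textbook proofs that a map is open. The middle term of~\eqref{eq:descent} is the forward-backward envelope~\cite{themelis}, used for PnP in~\cite{tan}. The summation and fixed-point steps after~\eqref{eq:descent} are the usual ones; see, e.g.,~\cite{hurault2022}. We claim no new rate. Our contribution is the observation that the EM bound supplies everything the theorem needs from the structure theory of the denoiser.

\subsection{Contributions}
\begin{itemize}
\item \textbf{The regularizer from one inequality.} Theorem~\ref{thm:envelope} obtains the injectivity of the denoiser and the envelope formula together. The proximal form, which is an input to the earlier proofs, becomes a by-product that we never use.
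\item \textbf{A self-contained convergence proof.} Theorem~\ref{thm:main} and Corollary~\ref{cor:rate} give all the conclusions of~\cite[Theorem~III.4 and Corollary~III.5]{pp2025}, with explicit constants, from any starting point. No proof below relies on a cited result.
\end{itemize}

\section{Preliminaries}
Let $Z=X+\epsilon$, where $X$ is a random vector in $\R^n$ and $\epsilon\sim\mathcal{N}(0,\sigma^2I)$ is independent of $X$. As in the definition of $\ph$ in~\cite{pp2025}, we assume that $X$ is \emph{non-degenerate}: no affine hyperplane contains it almost surely. It need not have a density or any moments.

Write $G(v)=(2\pi\sigma^2)^{-n/2}e^{-\|v\|^2/(2\sigma^2)}$. The density of $Z$ is $p_Z(z)=\E[G(z-X)]\in(0,G(0)]$, and we set $f_Z\coloneqq-\log p_Z$.

\begin{definition}[MMSE denoiser]
The posterior expectation given $Z=z$ and the \emph{MMSE denoiser} are
\begin{equation}
\E_z[h(X)]\coloneqq\frac{\E[h(X)G(z-X)]}{p_Z(z)},\qquad \ps(z)\coloneqq\E_z[X].
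\end{equation}
We denote the range $\ps(\R^n)$ by $U$.
\end{definition}

The posterior mean exists because $x\mapsto xG(z-x)$ is bounded. Since $G>0$, every posterior has the same null sets as the law of $X$, and so is non-degenerate.

\begin{definition}[Upper Moreau envelope]
For $h:\R^n\to\R$ and $\gamma>0$, let $M^\gamma h(x)\coloneqq\sup_w\{h(w)-\frac1{2\gamma}\|x-w\|^2\}$.
\end{definition}

The whole argument concerns the function
\begin{equation}
H(x,w)\coloneqq\sigma^2f_Z(w)-\tfrac12\|x-w\|^2,
\end{equation}
whose supremum over $w$ is $\sigma^2M^{\sigma^2}f_Z(x)$.

\begin{definition}[Implicit regularizer~\cite{grib2011}]\label{def:phi}
Set
\begin{equation}
\ph(x)\coloneqq
\begin{cases}
H(x,z), & x=\ps(z),\\
+\infty, & x\notin U.
\end{cases}
\end{equation}
\end{definition}

This is the regularizer used in~\cite{pp2025}. Theorem~\ref{thm:envelope} will show that $x$ determines $z$, so the definition is unambiguous. We need two facts from calculus. The first is known as Tweedie's formula~\cite{efron}.

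\begin{lemma}\label{lem:tweedie}
The map $\ps$ is continuous, $H$ is $C^1$, and $\nabla_wH(x,w)=x-\ps(w)$.
\end{lemma}
\begin{proof}
The gradient $\nabla G(v)=-vG(v)/\sigma^2$ is bounded and continuous. By dominated convergence, $p_Z$ is $C^1$ and
\[
\sigma^2\nabla p_Z(w)=\E[(X-w)G(w-X)].
\]
Dividing by $p_Z(w)$ gives $\ps(w)=w-\sigma^2\nabla f_Z(w)$, which implies all three claims.
\end{proof}

The second concerns an \emph{$L$-smooth} function $f:\R^n\to\R$, meaning one with an $L$-Lipschitz gradient. Integrating $\langle\nabla f(x+td)-\nabla f(x),d\rangle\le Lt\|d\|^2$ over $t\in[0,1]$ gives
\begin{equation}\label{eq:smooth}
f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac L2\|d\|^2.
\end{equation}

\section{Main Results}
We first describe the regularizer and its gradient, and then turn to the iteration.

\subsection{Characterization of the MMSE Regularizer}
A Gaussian log-likelihood ratio is affine in the signal. Its posterior mean is therefore its value at the denoised point, and this is all that the next proof uses.

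\begin{theorem}\label{thm:envelope}
For every $z\in\R^n$, the function $H(\ps(z),\cdot)$ has $z$ as its unique global maximizer. Consequently, $\ps$ is injective,
\begin{equation}\label{eq:key}
\ph(x)\ge H(x,w)\quad\text{for all }x,w\in\R^n,
\end{equation}
with equality exactly when $x=\ps(w)$, and
\begin{equation}\label{eq:envelope}
\ph=\sigma^2M^{\sigma^2}f_Z\quad\text{on }U.
\end{equation}
\end{theorem}
\begin{proof}
Let $x=\ps(z)$ and $w\ne z$. The function
\[
\ell(u)\coloneqq\log\frac{G(w-u)}{G(z-u)}=\frac{\|u-z\|^2-\|u-w\|^2}{2\sigma^2}
\]
is affine with gradient $(w-z)/\sigma^2\neq0$. Under $\E_z$, the variable $\ell(X)$ thus has mean $\ell(x)$ and, by non-degeneracy, is not almost surely constant. The strict form of Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\frac{p_Z(w)}{p_Z(z)}=\E_z\big[e^{\ell(X)}\big]>e^{\ell(x)}.
\end{equation}
Applying $\sigma^2\log$ and rearranging, we get $H(x,z)>H(x,w)$.

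Hence $x$ determines $z$, and $\ph(x)=\max_wH(x,w)$ for $x\in U$. For $x\notin U$, \eqref{eq:key} is strict because its left side is infinite.
\end{proof}

A strict maximum survives a small perturbation, and this yields the gradient.

\begin{lemma}\label{lem:gradient}
The set $U$ is open, and $\ph$ is differentiable at each $x=\ps(z)$, with $\nabla\ph(x)=z-x$.
\end{lemma}
\begin{proof}
Expanding the squares gives, for all $u,w\in\R^n$,
\begin{multline}\label{eq:four}
H(u,w)-H(u,z)\\=H(x,w)-H(x,z)+\langle u-x,w-z\rangle.
\end{multline}
Fix $r>0$. By Theorem~\ref{thm:envelope} and compactness, there is $\delta>0$ such that $H(x,w)-H(x,z)\le-\delta$ on the sphere $\|w-z\|=r$. Let $\|u-x\|<\delta/r$. Then \eqref{eq:four} is negative on this sphere, so the maximum of $H(u,\cdot)$ over the closed ball it bounds is attained at an interior point $w$. By Lemma~\ref{lem:tweedie}, $u=\ps(w)$. Thus $U$ is open.

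For this $w$ we have $\ph(u)=H(u,w)\ge H(u,z)$ and $H(x,w)\le H(x,z)$, so \eqref{eq:four} gives
\[
0\le\ph(u)-H(u,z)\le r\|u-x\|.
\]
As $r$ was arbitrary, $\ph(u)=H(u,z)+o(\|u-x\|)$ as $u\to x$. Finally, the gradient of $H(\cdot,z)$ at $x$ is $z-x$.
\end{proof}

\begin{remark}
The other structural statements in~\cite[Section~III-A]{pp2025} are now immediate, though we do not need them. Inequality~\eqref{eq:key} says that $\ph+\frac12\|\cdot-w\|^2$ has minimum value $\sigma^2f_Z(w)$, attained only at $\ps(w)$. So $\ps=\prox_{\ph}$, and the additive constant in~\cite[Lemma~III.1 and Theorem~III.2]{pp2025} is zero. By~\eqref{eq:envelope}, $\ph+\frac12\|\cdot\|^2$ agrees on $U$ with a supremum of affine functions, which is the $1$-weak convexity of~\cite[Corollary~III.3]{pp2025}.
\end{remark}

\subsection{Proximal Gradient Descent Convergence Results}
From an arbitrary $x_0\in\R^n$, PnP-PGD computes
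\begin{equation}\label{eq:iteration}
z_k=x_k-\nabla f(x_k),\qquad x_{k+1}=\ps(z_k).
\end{equation}
Its objective is $F\coloneqq f+\ph$, which is finite at $x_k$ for $k\ge1$. Since $F(x_0)$ may be infinite, we state the bounds in terms of
\begin{align*}
B&\coloneqq\inf f+\tfrac{n\sigma^2}{2}\log(2\pi\sigma^2),\\
\Delta&\coloneqq f(x_0)+H(x_0,z_0)-B.
\end{align*}

\begin{theorem}[{cf.~\cite[Theorem~III.4]{pp2025}}]\label{thm:main}
Suppose that $f$ is bounded below and $L$-smooth with $L<1$. The iterates~\eqref{eq:iteration} have the following properties.
\begin{enumerate}
\item[(i)] The values $F(x_k)$ are non-increasing and have a finite limit.
\item[(ii)] We have $\sum_{k=0}^\infty\|x_{k+1}-x_k\|^2\le2\Delta/(1-L)<\infty$. Hence, for every $K\ge1$,
\[
\min_{1\le i\le K}\|x_{i+1}-x_i\|\le\sqrt{\frac{2\Delta}{(1-L)K}}.
\]
\item[(iii)] Every cluster point $x^*$ of $(x_k)$ lies in $U$ and satisfies $\nabla F(x^*)=0$.
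\end{enumerate}
\end{theorem}
\begin{proof}
Let $d_k=x_{k+1}-x_k$. Since $x_k-z_k=\nabla f(x_k)$, expanding a square gives
\begin{align*}
\ph(x_{k+1})&=H(x_{k+1},z_k)\\
&=H(x_k,z_k)-\langle\nabla f(x_k),d_k\rangle-\tfrac12\|d_k\|^2.
\end{align*}
Adding~\eqref{eq:smooth} and then using~\eqref{eq:key}, we obtain
\begin{equation}\label{eq:descent}
\begin{split}
F(x_{k+1})+\tfrac{1-L}{2}\|d_k\|^2&\le f(x_k)+H(x_k,z_k)\\
&\le F(x_k).
\end{split}
\end{equation}
Taking $w=x$ in~\eqref{eq:key} gives $\ph(x)\ge\sigma^2f_Z(x)\ge-\sigma^2\log G(0)$, so $F\ge B$. This proves~(i).

Now sum~\eqref{eq:descent} over $k$, using only its first inequality when $k=0$. The result is $\frac{1-L}{2}\sum_{k\ge0}\|d_k\|^2\le\Delta$. The least of $K$ terms is at most their average, and (ii) follows.

If $x_{k_j}\to x^*$, then $x_{k_j+1}\to x^*$ because $d_k\to0$. By continuity, $x^*=\ps(x^*-\nabla f(x^*))\in U$. Lemma~\ref{lem:gradient} gives $\nabla\ph(x^*)=-\nabla f(x^*)$, which is~(iii).
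\end{proof}

\begin{corollary}[{cf.~\cite[Corollary~III.5]{pp2025}}]\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, for every $K\ge1$,
\[
\min_{1\le i\le K}\|\nabla F(x_i)\|\le(1+L)\sqrt{\frac{2\Delta}{(1-L)K}}.
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:gradient}, $\nabla\ph(x_{k+1})=z_k-x_{k+1}$. Therefore
\[
\nabla F(x_{k+1})=\nabla f(x_{k+1})-\nabla f(x_k)-d_k,
\]
which has norm at most $(1+L)\|d_k\|$. Apply the bound on the sum in Theorem~\ref{thm:main}(ii) to $k=0,\dots,K-1$.
\end{proof}

\begin{remark}
Non-degeneracy served only to make~\eqref{eq:jensen} strict. For an arbitrary prior, $z$ still maximizes $H(\ps(z),\cdot)$, so Definition~\ref{def:phi} remains unambiguous and the inequality~\eqref{eq:key} holds. Parts (i) and (ii) follow as before, as does $x^*=\ps(z^*)$ with $z^*=x^*-\nabla f(x^*)$. The function $f+H(\cdot,z^*)$ lies below $F$, touches it at $x^*$, and has zero gradient there. So for every prior, cluster points are stationary in the sense that $0$ is a Fr\'echet subgradient of $F$, and this conclusion does not require Lemma~\ref{lem:gradient}.
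\end{remark}

\section{Example}
Let $n=\sigma=1$ and let $X=\pm1$ with equal probability. Then $\ps=\tanh$, $U=(-1,1)$, and
\[
H(x,w)=xw-\log\cosh w-\tfrac12x^2+c,
\]
where $c=\frac12\log(2\pi e)$. For $x\in U$ the maximum over $w$ is at $\operatorname{artanh}x$, as Theorem~\ref{thm:envelope} predicts, and
\begin{multline*}
\ph(x)=\tfrac{1+x}{2}\log(1+x)\\+\tfrac{1-x}{2}\log(1-x)-\tfrac12x^2+c.
\end{multline*}
The derivative is $\operatorname{artanh}x-x$, in agreement with Lemma~\ref{lem:gradient}. This regularizer is bounded on $U$ and infinite at $\pm1$, so it is not lower-semicontinuous. General PGD theorems such as~\cite[Theorem~1]{hurault2023} must therefore be applied to a modification of $\ph$ outside $U$. The proof above has no such step.

\section{Conclusion}
The envelope formula and the convergence rates of Pritchard and Parhi follow from one fact: $z$ is the unique maximizer of $H(\ps(z),\cdot)$. This fact is Jensen's inequality for the posterior. The $C^\infty$ regularity of the regularizer established in~\cite{grib2011} is not recovered here, and the rates do not depend on it. It would be interesting to know whether the same inequality shortens the analysis of other PnP schemes.

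\end{document}
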